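# The Price of Irregular Arrivals in Graph-Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandits with $B$ users in which the mean reward of each arm is 1-Lipschitz in the user for a known metric. Saber, Ménard and Maillard (2020) attain the linear-programming regret lower bound of this problem for Bernoulli rewards and non-degenerate configurations, provided every user arrives at a fixed polynomial rate. We drop the assumption on the rates and determine what this costs. We summarize a sequence of users by the oscillation $\kappa$ of its log-frequencies and by its burstiness $\sigma$; both equal $1$ for fixed rates. The smallest multiple of the lower bound that can be guaranteed is
$$(1+o(1))\min\{\kappa^2,\ \kappa\sigma,\ \sigma\log B\}\qquad(B\to\infty),$$
uniformly in $\kappa$ and $\sigma$. If bursts are unrestricted, it is exactly $\kappa^2$ for every $B\ge3$. The upper bounds come from IMED-OC, a strategy that combines IMED indexes with online covering. With default parameters, it attains the lower bound itself whenever the log-frequencies stay away from zero and vary slowly. This holds for arbitrary rewards in $[0,1]$, with no uniqueness assumption on the optimal arms or on the solution of the linear program.

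## 1 Introduction

A multi-user bandit is given by a finite set of arms $\mathcal A$, a set $\mathcal B$ of $B$ users, and a configuration $\nu=(\nu_{a,b})$ of reward distributions with means $\mu_{a,b}$. In round $t$ a user $b_t$ arrives, the learner chooses an arm $a_t$, and a reward is drawn from $\nu_{a_t,b_t}$. Performance is measured by the regret
$$R(\nu,T)=\mathbb E_\nu\Big[\sum_{t=1}^T\big(\max_a\mu_{a,b_t}-\mu_{a_t,b_t}\big)\Big].$$
When users are known to be similar, an arm can be explored with one user on behalf of another. We study how much of this benefit survives when arrivals are irregular.

**Unstructured bandits.** For one user, the optimal coefficient of $\log T$ goes back to Lai and Robbins (1985). For general bounded rewards it is attained by DMED and IMED (Honda and Takemura, 2010, 2015).

**Structured configurations.** Under structure, the coefficient is the value of an optimization problem (Graves and Lai, 1997). Strategies that match it are studied by Magureanu et al. (2014) for Lipschitz bandits, and by Combes et al. (2017), Degenne et al. (2020) and Wagenmaker and Foster (2023) for general classes. Tirinzoni et al. (2020) treat linear contextual bandits. In these works every action is always available, or the contexts are i.i.d. Bounds for arbitrary contexts, such as those of Slivkins (2014), do not address the optimal coefficient.

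**Graph structure.** The closest work is that of Saber, Ménard and Maillard (2020), who introduced the model. Their main theorem gives strategies with $\limsup R(\nu,T)/\log T\le C(\beta,\nu)$, where $C$ is the linear program (1) below. It assumes that user $b$ arrives about $T^{\beta_b}$ times for a fixed $\beta_b>0$. It also assumes Bernoulli rewards, unique optimal arms, a unique solution of the program, and a configuration outside a boundary set.

**Goal.** We want guarantees in terms of the same linear program for general sequences of users, with the smallest possible loss.

**Outline and contributions.** Section 2 extends the lower bound to every sequence and shows that irregular arrivals force a multiple of it (Proposition 5). Section 3 introduces IMED-OC and states the main results. Theorem 7(i) gives the regret bound of Saber et al. without any of their assumptions on the configuration, and without convergence of the log-frequencies. Theorems 7(ii), 7(iii) and 8 determine the optimal multiple for irregular arrivals. All proofs are in the appendices.

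### 1.1 Setting

The sequence $\mathbf b=(b_t)$ is deterministic and is revealed one round at a time. This is the *uncontrolled scenario* of Saber et al. Our upper bounds apply to their *controlled scenario* by visiting the users in round-robin order.

Let $N_b(t)$ count the arrivals of $b$ up to round $t$, and put
$$\ell_b(t)=\log(1+N_b(t)),\qquad L(t)=\log(1+t),\qquad\beta_b(t)=\ell_b(t)/L(t).$$
Let $\underline\beta_b$ and $\overline\beta_b$ be the lower and upper limits of the log-frequency $\beta_b(t)$. For $G>0$, let $t_G(T)$ be the largest $t\ge0$ such that every user arrives at least $GL(T)$ times in rounds $t+1,\dots,T$. Set $t_G(T)=0$ if there is no such $t$.

**Definition 1 (Regularity of a sequence).**

- The *oscillation* is $\kappa(\mathbf b)=\max_b\overline\beta_b/\underline\beta_b$. It is infinite if some $\underline\beta_b$ is zero.
- The *burstiness* $\sigma(\mathbf b)$ is the least $s\ge1$ such that $\ell_b(T)\le s\,\ell_b(t_G(T))+o(\log T)$ for all $b$ and $G$. It is infinite if there is no such $s$.
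- A bounded function $f$ *varies slowly* if $\max_{1\le t\le T}L(t)\|f(t)-f(T)\|_\infty=o(\log T)$.

Thus $\sigma$ bounds the factor by which one user's log-count can grow while another user is almost absent. Convergent functions vary slowly, and so does $\frac12+\frac14\sin(\log\log\log t)$. If $\beta(\cdot)$ varies slowly and every $\underline\beta_b$ is positive, then $\sigma=1$ (Lemma 10). The sequences of Saber et al. therefore have $\kappa=\sigma=1$.

### 1.2 Graph Structure

The learner knows a metric $\omega$ on $\mathcal B$ with values in $[0,1]$. Configurations satisfy
$$|\mu_{a,b}-\mu_{a,b'}|\le\omega_{b,b'}\quad\text{for all }a,b,b',$$
and all means lie in $(0,1)$. Every result below holds in each of two models: Bernoulli distributions, and arbitrary distributions on $[0,1]$.

### 1.3 Notations

Write $\mu_b^\star=\max_a\mu_{a,b}$ and $\Delta_{a,b}=\mu_b^\star-\mu_{a,b}$. Let $\mathcal S$ be the set of sub-optimal couples. We assume $\mathcal S\ne\emptyset$, since otherwise the regret is zero, and write $\Delta_{\min}=\min_{i\in\mathcal S}\Delta_i$. Let $N_{a,b}(t)$ count the pulls of $(a,b)$. Hats denote empirical quantities.

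For a distribution $F$ on $[0,1]$ and $m<1$, let $\mathcal K(F,m)$ be the infimum of $\mathrm{KL}(F,F')$ over distributions $F'$ on $[0,1]$ with mean at least $m$. Set $\mathcal K(F,1)=\infty$. If $F$ is Bernoulli with mean $\mu<m$, this is the binary divergence $\mathrm{kl}(\mu|m)$.

For $i=(a,b)\in\mathcal S$ and a couple $j=(a',b')$, define
$$K_{ij}=\mathbf 1\{a=a'\}\,\mathcal K(\nu_j,\mu_b^\star-\omega_{b,b'}).$$
Then $K_{ii}>0$. Also $K_{ij}=0$ for $j\notin\mathcal S$, because $\mu_b^\star-\omega_{b,b'}\le\mu_{b'}^\star$. Let $d\le B$ be the largest number of nonzero entries in a row of $K$.

For $y\in\mathbb R^{\mathcal B}$, the notation $Kn\ge y$ means that $(Kn)_{(a,b)}\ge y_b$ for all $(a,b)\in\mathcal S$. For $y\ge0$, set
$$C(y)=C(y,\nu)=\min\{\Delta\cdot n:\ n\in\mathbb R_+^{\mathcal S},\ Kn\ge y\}.\tag{1}$$
For Bernoulli rewards this is the constant $C^\star_\omega(y,\nu)$ of Saber et al. The function $C$ is nondecreasing, positively homogeneous and subadditive, and hence Lipschitz.

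## 2 Regret Lower Bounds

**Definition 2 (Consistency, pinned couples).** A strategy is *consistent on* $\mathbf b$ if $R(\nu,T)=o(T^c)$ for every configuration $\nu$ and every $c>0$. A couple $(a,b)\in\mathcal S$ is *pinned* if $\mu_{a,b'}=\mu_b^\star-\omega_{b,b'}$ for some optimal couple $(a,b')$.

Pinned couples occur only in the boundary set excluded by Saber et al. They also require a tie, since every arm that is optimal for $b$ is then optimal for $b'$.

**Proposition 3 (Lower bound on every sequence).** *If a strategy is consistent on $\mathbf b$ and $\nu$ has no pinned couple, then*
$$R(\nu,T)\ge C(\ell(T),\nu)-o(\log T).$$

This is a routine extension of the bound of Saber et al., and it serves as our benchmark.

**Definition 4 (Factor and price).** A strategy has *factor* $\Gamma$ on $\mathbf b$ if, for every configuration $\nu$,
$$R(\nu,T)\le\Gamma\,C(\ell(T),\nu)+o(\log T).\tag{2}$$
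For $\kappa,\sigma\in[1,\infty]$, the *price* $\Pi_B(\kappa,\sigma)$ is the infimum of the $\Gamma$ with the following property. For every arm set and every metric on $B$ users, some strategy has factor $\Gamma$ on all sequences with $\kappa(\mathbf b)\le\kappa$ and $\sigma(\mathbf b)\le\sigma$.

Two effects push the price above $1$. Users who supply cheap information may be absent when it is needed, so it must be collected in advance. Moreover, solutions of (1) need not be monotone in $y$, whereas pulls cannot be undone. The next result shows that the two effects multiply.

**Proposition 5 (Lower bounds on the price).** *There is a sequence $\epsilon_B\to0$ such that, for all $B\ge3$ and all $\kappa,\sigma\in[1,\infty]$,*
$$\Pi_B(\kappa,\sigma)\ge\min\{\kappa^2,\sigma\}\quad\text{and}\quad\Pi_B(\kappa,\sigma)\ge(1-\epsilon_B)\min\{\kappa^2,\kappa\sigma,\sigma\log B\}.$$

Protection against bursts must also be paid for on sequences that have none.

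**Proposition 6 (No free protection).** *Let $1<\kappa<\infty$, $\Gamma_0<\kappa^2$ and $\Gamma<\infty$. There is a structure with two arms and three users on which no strategy has both*

- *factor $\Gamma_0$ on all sequences of oscillation $1$, and*
- *factor $\Gamma$ on all sequences of oscillation at most $\kappa$.*

## 3 An IMED Type Strategy for Arbitrary Arrivals

IMED-OC (IMED with Online Covering) has a *width* $k\in[1,\infty)$ and a *margin* $s\in[1,\infty)$. The default is $k=s=1$. A planner maintains nondecreasing vectors $u(t),v(t)\in\mathbb R_+^{\mathcal A\times\mathcal B}$ and issues the quotas
$$x(t)=s\,(u(t)+v(t)).$$

### 3.1 The sampling rule

We use the index of Saber et al., keeping a single logarithmic term:
$$I_{a,b}=\begin{cases}\log N_{a,b}&\text{if }\hat\mu_{a,b}=\hat\mu_b^\star,\\[2pt]\log N_{a,b}+\sum_{b':N_{a,b'}>0}N_{a,b'}\,\mathcal K(\hat\nu_{a,b'},\hat\mu_b^\star-\omega_{b,b'})&\text{otherwise.}\end{cases}$$
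Let $P_{a,b}(t)$ count the planned pulls of $(a,b)$.

> **Algorithm 1 (round $t+1$, user $b$).** Apply the first rule that is possible, breaking ties arbitrarily.
>
> 1. *Forced pull:* pull an arm with $N_{a,b}(t)\le\log(1+\ell_b(t))$.
> 2. *Planned pull:* pull an arm with $P_{a,b}(t)<x_{a,b}(t)$.
> 3. *Index pull:* pull an arm minimizing $I_{a,b}(t)$.

### 3.2 The planner

The planner first smooths the log-frequencies. Start from $\gamma(0)=0$, and let $\gamma_b(t)$ be the point of $[\beta_b(t),k\beta_b(t)]$ closest to $\gamma_b(t-1)$. Set $y(t)=L(t)\gamma(t)$, so that $\ell(t)\le y(t)\le k\ell(t)$.

Round $t$ is an *update time* if $N_{b_t}(t)\in\{1,2,4,\dots\}$. Let $N_{\min}=\min_{a,b}N_{a,b}(t)$. If $N_{\min}\ge1$, set $\varepsilon=N_{\min}^{-1/4}$ and $\hat{\mathcal S}=\{i:\hat\Delta_i>2\varepsilon\}$. For $i=(a,b)$ and $j=(a',b')$ in $\hat{\mathcal S}$, set
$$\hat K_{ij}=\mathbf 1\{a=a'\}\,\mathcal K(\hat\nu_j,\hat\mu_b^\star-\omega_{b,b'}-\varepsilon).$$
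The other columns of $\hat K$ are zero. Let $\hat d$ be the largest number of nonzero entries in a row, and put $M=2+\log\hat d$ and $\eta=1/(\hat dM)$.

> **Algorithm 2 (planner).** Initially $u=v=0$ and $\bar V=0$. At the end of each update time with $N_{\min}\ge1$ and $\hat{\mathcal S}\ne\emptyset$:
>
> 1. *Tracking.* Solve (1) with data $(\hat{\mathcal S},\hat\Delta,\hat K,y(t))$. Let $\hat V$ be its value and $\hat n$ any solution. Add $(\hat V-\bar V)_+\,\hat n/\hat V$ to $u$, then replace $\bar V$ by $\max(\bar V,\hat V)$.
> 2. *Covering.* For each $i=(a,b)\in\hat{\mathcal S}$ in turn, let $r_i=(\ell_b(t)-(\hat Ku)_i)_+$. While $(\hat Kv)_i<r_i$, increase every $v_j$ with $\hat K_{ij}>0$ continuously at rate
> $$\dot v_j=(\hat K_{ij}v_j+\eta r_i)/\hat\Delta_j.$$

Up to round $T$, the planner solves at most $B(1+\log_2T)$ linear programs. The covering equation has a closed-form solution, so each row needs only a one-dimensional search.

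The covering step is a continuous form of the $O(\log d)$-competitive rule of Gupta and Nagarajan (2014), which builds on Buchbinder and Naor (2009). We claim no novelty for this rule. We analyze it only because we need its leading constant under estimated coefficients.

### 3.3 Asymptotic optimality of IMED-OC

With $M=2+\log d$, define
$$\rho(d)=\frac{M+1}{M-1}\log(1+dM^2)=\log d+2\log(2+\log d)+O(1).$$

**Theorem 7 (Regret of IMED-OC).** *For every configuration and every sequence of users, IMED-OC has regret $O(\log T)$. Moreover, (2) holds with*

*(i) $\Gamma=1$, if $k=s=1$, $\beta(\cdot)$ varies slowly and $\sigma(\mathbf b)=1$;*

*(ii) $\Gamma=sk$, if $\kappa(\mathbf b)\le k$ and $\min\{\kappa(\mathbf b),\sigma(\mathbf b)\}\le s$;*

*(iii) $\Gamma=s\,(k+\rho(d))$, if $\sigma(\mathbf b)\le s$.*

*In particular, if $\beta(t)\to\beta\in(0,1]^{\mathcal B}$, the default strategy satisfies $\limsup R(\nu,T)/\log T\le C(\beta,\nu)$ for every configuration.*

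**Theorem 8 (Price of irregular arrivals).** *As $B\to\infty$, uniformly in $\kappa,\sigma\in[1,\infty]$,*
$$\Pi_B(\kappa,\sigma)=(1+o(1))\min\{\kappa^2,\ \kappa\sigma,\ \sigma\log B\}.$$
*If $\sigma\ge\kappa^2$, then $\Pi_B(\kappa,\sigma)=\kappa^2$ for every $B\ge3$.*

**Discussion.** The default strategy needs no knowledge of the sequence. On sequences of burstiness $1$, it has factor $1$ under slow variation and factor $(1+o(1))\log B$ in every case. Neither guarantee can be improved. For bursty sequences, Proposition 6 shows that some parameter such as $s$ is unavoidable.

Our bounds are asymptotic, and the price is a worst case over structures and configurations. At configurations with a pinned couple the upper bounds still hold, but we do not claim that they are optimal.

## Appendix A. Notations and reminders

We draw in advance an independent i.i.d. reward sequence for each couple $j$. We write $\hat\nu_j^n$ and $\hat\mu_j^n$ for the empirical distribution and mean of its first $n$ terms. Distances between distributions are supremum distances between distribution functions.

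Let $F$ have mean $\mu$. The function $\mathcal K(F,\cdot)$ is nondecreasing and vanishes for $m\le\mu$. Pinsker's inequality gives $\mathcal K(F,m)\ge2(m-\mu)_+^2$. Honda and Takemura (2010) prove that, for $m<1$,
$$\mathcal K(F,m)=\max_{0\le\lambda\le1}\mathbb E_F\log\Big(1-\lambda+\lambda\frac{1-X}{1-m}\Big).\tag{3}$$

**Lemma 9 (Continuity).** *$\mathcal K$ is jointly continuous on $\{m<1\}$.*

*Proof.* Replacing $\lambda$ by $(1-\delta)\lambda$ lowers the integrand in (3) by at most $-\log(1-\delta)$. So $\mathcal K$ is the uniform limit, as $\delta\to0$, of the maxima over $\lambda\le1-\delta$. On that range the integrands are uniformly Lipschitz in $(X,m)$ for $m$ in a compact subset of $(-\infty,1)$. Each restricted maximum is therefore continuous. ∎

**Lemma 10 (Sequences of users).**

*(a) If $\kappa(\mathbf b)$ or $\sigma(\mathbf b)$ is finite, then $N_b(T)\to\infty$ for all $b$.*

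*(b) If $\kappa(\mathbf b)<\infty$, then $L(T)\le(\kappa(\mathbf b)+o(1))\,L(t_G(T))$ for every $G$.*

*(c) If $\kappa(\mathbf b)<\infty$ and $\beta(\cdot)$ varies slowly, then $\sigma(\mathbf b)=1$.*

*Proof.* (a) This is clear for finite oscillation. For finite burstiness, the bound $\max_b\ell_b(T)\ge L(T)-\log B$ forces $t_1(T)>0$ for large $T$. Then $N_b(T)\ge L(T)$ for all $b$.

(b) Put $t=t_G(T)$. By maximality, some user $b'$ arrives at most $GL(T)+1$ times in $(t,T]$. All counts grow at least polynomially, so $\ell_{b'}(t)=\ell_{b'}(T)-o(1)$. Hence $t\to\infty$ and $(\underline\beta_{b'}-o(1))L(T)\le(\overline\beta_{b'}+o(1))L(t)$.

(c) Slow variation gives $\ell_b(T)-\ell_b(t)=\beta_b(T)(L(T)-L(t))+o(\log T)$ for every $b$. Taking $b=b'$ shows that $L(T)-L(t)=o(\log T)$, and the claim follows. ∎

## Appendix B. Proofs related to the regret lower bounds

### B.1 Proof of Proposition 3

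**Lemma 11 (Change of measure).** *Let $i=(a,b)\in\mathcal S$ be unpinned and let $\delta>0$. There are a configuration $\tilde\nu$ of the same model and a constant $c$ such that, for every strategy, sequence and $T$,*
$$\sum_{j\in\mathcal S}(K_{ij}+\delta)\,\mathbb E_\nu N_j(T)\ge\ell_b(T)-\log\big(1+cR(\nu,T)+cR(\tilde\nu,T)\big).$$

*Proof.* For small $\epsilon>0$, put $m_{b'}=\mu_b^\star+\epsilon-\omega_{b,b'}<1$. Whenever $m_{b'}>\mu_{a,b'}$, replace $\nu_{a,b'}$ by a distribution of mean $m_{b'}$ at divergence at most $\mathcal K(\nu_{a,b'},m_{b'})+\delta/2$. The mean can be made exactly $m_{b'}$, because mixing with $\nu_{a,b'}$ does not increase the divergence.

The new means of arm $a$ are the maximum of two 1-Lipschitz functions, so $\tilde\nu$ is a configuration. Since $i$ is unpinned, for small $\epsilon$ only couples $j\in\mathcal S$ change. By Lemma 9, their divergences are then at most $K_{ij}+\delta$.

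Let $D$ be the divergence between the two laws of the history up to $T$. By the chain rule, $D$ is at most the left side of the claim. Under $\tilde\nu$, every arm other than $a$ has gap at least $\epsilon$ for user $b$.

The Bretagnolle–Huber inequality states that $\mathbb P_\nu(\mathcal E)+\mathbb P_{\tilde\nu}(\mathcal E^c)\ge e^{-D}/2$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With $\mathcal E=\{N_{a,b}(T)>N_b(T)/2\}$, it gives
$$R(\nu,T)+R(\tilde\nu,T)\ge\tfrac14\min(\Delta_i,\epsilon)\,N_b(T)\,e^{-D}.$$
Rearrange, with $c=4/\min(\Delta_i,\epsilon)$. ∎

Let $n=(\mathbb E_\nu N_j(T))_{j\in\mathcal S}$. For a consistent strategy, Lemma 11 gives $Kn\ge\ell(T)-(\delta\|n\|_1+o(\log T))\mathbf 1$. Hence
$$C(\ell(T))\le R(\nu,T)+C(\mathbf 1)\big(\delta R(\nu,T)/\Delta_{\min}+o(\log T)\big).$$
Since $\delta$ is arbitrary and $C(\ell(T))=O(\log T)$, Proposition 3 follows. ∎

### B.2 A covering game

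Fix $\alpha\ge1$. Let $A\in[0,1]^{E\times H}$ have an entry $1$ in every row. We call its rows *clients* and its columns *helpers*.

A *response* assigns a vector $z(\mathbf e)\in\mathbb R_+^H$ to each list $\mathbf e$ of distinct clients. It must be nondecreasing when the list is extended, and must satisfy $(Az(\mathbf e))_e\ge1$ for every $e$ in $\mathbf e$.

We say that $A$ is *$(X,Y)$-hard* if, for every response, there are a nonempty list $\mathbf e$ and a vector $z^\star\ge0$ such that
$$\|z(\mathbf e)\|_1\ge X,\qquad\|z^\star\|_1\le Y,\qquad(Az^\star)_e\ge1\ \text{ for }e\text{ in }\mathbf e,\qquad Az^\star\ge\mathbf 1/\alpha.$$
The matrix $(1)$ is $(1,1)$-hard. Adding zero columns preserves hardness.

The next construction chains several copies of the classical nested-sets adversary for online covering (see Buchbinder and Naor, 2009).

**Lemma 12 (Hard matrices).** *Let $q\ge2$ and $r\ge1$ be integers, and let $\Lambda=r\sum_{j=2}^q1/j$. There is a $\big((q-1)\min\{\alpha,\Lambda\},\,q+1\big)$-hard matrix with $|E|+|H|<2^{q+2}q^{r+1}$.*

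*Proof.* The helpers form $q+1$ blocks $H_i=\{i\}\times[q]^{r+1}$. The clients are the sets
$$S=\{i\}\times\{c_0\}\times\dots\times\{c_{p-1}\}\times U\times[q]^{r-p},$$
where $1\le i\le q$, $1\le p\le r$, $c_0,\dots,c_{p-1}\in[q]$, and $U\subset[q]$ has at least two elements. The row of $S$ equals $1$ on $S$, equals $1/\alpha$ on $H_{i+1}$, and is zero elsewhere. There are $(q+1)q^{r+1}$ helpers and at most $2^{q+1}q^{r+1}$ clients.

View the response as a mass distribution on helpers. We build the list in phases $i=1,\dots,q$. Let $m_i$ be the mass of $H_i$ after the first $i-1$ phases.

In phase $i$, first choose $c_0$ so that $\{i\}\times\{c_0\}\times[q]^r$ has mass at most $m_i/q$. Then, for $p=1,\dots,r$, start with $U=[q]$ and repeat the following while $|U|\ge2$:

- append $S$ to the list;
- delete from $U$ the value whose slice of $S$ now has the largest mass.

The value that remains is $c_p$.

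Just after $S$ is appended, its mass is at least $(1-m_{i+1}/\alpha)_+$. The deleted slice carries at least a fraction $1/|U|$ of this mass. The deleted slices are disjoint and lie in the sub-block selected by $c_0$. So the final mass of $H_i$ is at least
$$(1-1/q)\,m_i+\Lambda(1-m_{i+1}/\alpha)_+ .$$
Summing over $i$ and adding the mass of $H_{q+1}$ gives
$$\|z(\mathbf e)\|_1\ge\Big(1-\frac1q\Big)\sum_{i=2}^{q+1}\big[m_i+\Lambda(1-m_i/\alpha)_+\big]\ge(q-1)\min\{\alpha,\Lambda\}.$$

For $z^\star$, put unit mass on the point $(i,c_0,\dots,c_r)$ that survives phase $i$, for each $i\le q$, and on one point of $H_{q+1}$. Each listed client contains a surviving point. Every client receives $1/\alpha$ from the next block. ∎

### B.3 Embedding the game in a bandit

Let $1\le\sigma\le\kappa^2<\infty$. Put $\sigma_0=\min(\sigma,\kappa)$ and $\alpha=\kappa\sigma_0/\sigma\in[1,\kappa]$. Fix a matrix $A$ as in Section B.2, and numbers $\theta\in(0,1/2)$ and $g\in(0,1/4)$.

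**The configuration.** The users are the helpers, the clients, and one further user $o$. There are two Bernoulli arms. Their means are $(2g,g)$ for helpers, $(\frac12+2g,\frac12+g)$ for clients, and $(\frac12,\frac12)$ for $o$. Put
$$c_g=\mathrm{kl}(g|2g),\qquad c'_g=\mathrm{kl}(\tfrac12+g\,|\,\tfrac12+2g).$$
As $g\to0$, we have $c_g\sim(1-\log2)g$ and $c'_g\sim2g^2$.

If $A_{eh}>0$, choose $\omega_{e,h}=\omega_{h,e}\in[\frac12,\frac12+g)$ so that $\mathrm{kl}(g|\frac12+2g-\omega_{e,h})=c_gA_{eh}$. Set all other distances between distinct users to $1$. All these distances lie in $[\frac12,1]$, so $\omega$ is a metric and the means define a configuration $\nu$.

No couple is pinned, and all positive gaps equal $g$. Writing $n_H$ for the helper coordinates of $n$, the constraints of (1) are
$$c_gn_h\ge y_h\quad(h\in H),\qquad c_g(An_H)_e+c'_gn_e\ge y_e\quad(e\in E).\tag{4}$$

**The sequences.** A continuous nondecreasing path $w$ in $\mathbb R_+^{\mathcal B}$ defines a sequence of users as follows. An initial block of rounds brings each count to $\lfloor\exp(w_b)\rfloor$. Afterwards, user $b$ arrives whenever $\exp(w_b)$ reaches a new integer, with ties served in a fixed order. Thus $\ell_b=w_b+O(1)$ and $L=\max_bw_b+O(1)$.

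The *base point of scale $\lambda$* has $w_o=\kappa\lambda$, $w_e=\lambda$ and $w_h=\theta\lambda$. A *stage* starts there and makes the following linear moves, in order.

1. *Calls* to some distinct clients. A call to $e$ adds $1$ to every coordinate and a further $(\alpha-1)\lambda$ to $w_e$.
2. An optional *burst*. It multiplies all client coordinates by $\sigma$ and $w_o$ by $\sigma_0$, and leaves the helper coordinates fixed.
3. A *reset* to the base point of scale $2\kappa^2\lambda$.

We take the first scale so large that every reset increases every coordinate by at least $1$.

**Lemma 13.** *Every infinite succession of stages has oscillation at most $\kappa$ and burstiness at most $\sigma$.*

*Proof.* Using $\sigma\alpha=\kappa\sigma_0$, one checks that the endpoint of every move is within $O(1)$ of the convex cone
$$w_o/\kappa\le w_e\le w_o,\qquad\theta w_o/\kappa^2\le w_h\le\theta w_o/\kappa.$$
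So is the whole path. Hence $L=w_o+O(1)$, and the oscillation is at most $\kappa$.

Let $T$ lie in a stage of scale $\lambda$, so that $L(T)$ has order $\lambda$. Some user arrives at most $GL(T)+1$ times in $(t_G(T),T]$. On the other hand, a fraction $f$ of a call or reset in this stage or the previous one brings every user at least $f\exp(\theta\lambda/(2\kappa^2))-O(1)$ arrivals.

The part of the path between rounds $t_G(T)$ and $T$ therefore covers only an $o(1)$ fraction of any such move. It thus meets at most one burst and two other moves. Those two moves change $w$ by $o(\lambda)$, and the burst multiplies each coordinate by at most $\sigma$. ∎

Fix $\Gamma'<\infty$ and put $D=2\kappa^2|H|\Gamma'$. Choose $g$ so small that $2Dc'_g/c_g\le\theta$. For each client $e$, let $\tilde\nu^e$ be given by Lemma 11 for the sub-optimal couple of $e$, with $\delta=c'_g$.

Given a strategy, call round $T$ *bad* if
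$$R(\nu,T)>\Gamma'C(\ell(T),\nu)\qquad\text{or}\qquad R(\tilde\nu^e,T)>L(T)^2\ \text{ for some }e.$$
This property depends only on $b_1,\dots,b_T$. On our sequences $C(\ell(T),\nu)$ has order $\log T$. So a strategy with a factor below $\Gamma'$ has finitely many bad rounds on each of them.

**Lemma 14 (A possible burst forces covering).** *Consider a stage of sufficiently large scale $\lambda$ that begins with a nonempty list $\mathbf e$ of calls. Let $n(\mathbf e)\in\mathbb R_+^H$ give the helpers' expected total numbers of sub-optimal pulls under $\nu$ at the end of these calls. If a burst after these calls would end at a round that is not bad, then*
$$c_g(An(\mathbf e))_e\ge(1-2\theta)\sigma\alpha\lambda\quad\text{for all }e\text{ in }\mathbf e.$$

*Proof.* Let $T$ be the end of that burst. No helper arrives during the burst, and the strategy cannot see future arrivals. So the helpers' expected counts at $T$ are still $n(\mathbf e)$.

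By (4), giving $2\kappa^2\lambda/c_g$ pulls to each helper is feasible for $\ell(T)$. Since $T$ is not bad, $\sum_{j\in\mathcal S}\mathbb E_\nu N_j(T)\le D\lambda/c_g$. Lemma 11 now gives
$$c_g(An(\mathbf e))_e+2c'_gD\lambda/c_g\ge\sigma\alpha\lambda-O(\log\lambda).$$
The second term on the left is at most $\theta\lambda$, and $\sigma\alpha\ge1$. ∎

### B.4 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* First let $\sigma\le\kappa^2<\infty$. Let $A$ be $(X,Y)$-hard with $|E|+|H|=B-1$, and let $\Gamma'>\Pi_B(\kappa,\sigma)$. Build the bandit of Section B.3. Take a strategy for it with a factor below $\Gamma'$ on the whole class of sequences.

There are finite successions of stages, of arbitrarily large length, after which no possible next stage contains a bad round. Otherwise we could choose stages one at a time and obtain infinitely many bad rounds, on a sequence that belongs to the class by Lemma 13.

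Fix such a succession, and let $\lambda$ be the next scale. By Lemma 14,
$$z(\mathbf e)=\frac{c_g\,n(\mathbf e)}{(1-2\theta)\sigma\alpha\lambda}$$
is a response. Take $\mathbf e$ and $z^\star$ from the definition of hardness, and let $T$ be the end of the calls $\mathbf e$. Then
$$R(\nu,T)\ge\frac g{c_g}(1-2\theta)\sigma\alpha\lambda X.$$
Using the helper allocation $\lambda(\alpha z^\star+\theta\mathbf 1)/c_g$ in (4), we also have
$$C(\ell(T),\nu)\le\frac g{c_g}\lambda(\alpha Y+\theta|H|)+O(1).$$
Round $T$ is not bad. Letting $\lambda\to\infty$ gives $(1-2\theta)\sigma\alpha X\le\Gamma'(\alpha Y+\theta|H|)$. Since $\theta$ and $\Gamma'$ were arbitrary,
$$\Pi_B(\kappa,\sigma)\ge\sigma X/Y.$$

The matrix $(1)$, padded with zero columns, gives $\Pi_B\ge\sigma$.

For large $B$, apply Lemma 12 with $q=\lceil\sqrt{\log B}\rceil$ and the largest $r$ such that $2^{q+2}q^{r+1}\le B$, and pad again. Then $\Lambda\ge r(\log q-1)=(1-o(1))\log B$, independently of $\kappa$ and $\sigma$. Since $\sigma\alpha=\min\{\kappa^2,\kappa\sigma\}$,
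$$\Pi_B(\kappa,\sigma)\ge\frac{q-1}{q+1}\min\{\kappa^2,\kappa\sigma,\sigma\Lambda\}.$$

Finally, $\Pi_B$ is nondecreasing in both arguments. For $\sigma>\kappa^2$, use $\Pi_B(\kappa,\sigma)\ge\Pi_B(\kappa,\kappa^2)\ge\kappa^2$. For infinite oscillation, let $\kappa\to\infty$. ∎

*Proof of Proposition 6.* Take $A=(1)$ and $\sigma=\kappa^2$, so that $\alpha=1$. Take $\Gamma'>\Gamma$, and $\theta$ with $(1-2\theta)\kappa^2>\Gamma_0(1+\theta)$. Suppose that a strategy has both properties.

Continue any finite succession of stages by stages consisting of a call and a reset. The resulting sequence has oscillation $1$. So at the ends of these calls,
$$R(\nu,T)\le(g/c_g)\big(\Gamma_0(1+\theta)+o(1)\big)\lambda.$$
For large $\lambda$ this is incompatible with the conclusion of Lemma 14. A burst inserted at that point therefore ends at a bad round.

Repeating the construction gives a sequence of oscillation at most $\kappa$ with infinitely many bad rounds. This contradicts factor $\Gamma$. ∎

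## Appendix C. IMED-OC: Finite-time analysis

The sequence of users is arbitrary in this appendix. Put $J=|\mathcal A|B$.

### C.1 Bounds on the quotas

Let $\tau\ge1$ be the least integer such that $|\hat\mu_j^n-\mu_j|\le n^{-1/4}/4$ for all couples $j$ and all $n\ge\tau$. By Hoeffding's inequality, $\tau$ has moments of every order.

**Lemma 15.** *There is an integrable variable $W$ such that $\|x(T)\|_1\le WL(T)$ for all $T$.*

*Proof.* Put $\xi=\min\{\Delta_{\min}/2,\tau^{-1/4}\}$, and let $i\in\hat{\mathcal S}$ at some update.

- If $N_{\min}<\tau$, then $\hat\Delta_i>2\varepsilon\ge\xi$.
- Otherwise $|\hat\Delta_i-\Delta_i|\le\varepsilon/2<\hat\Delta_i/4$. Then $\Delta_i>0$, and again $\hat\Delta_i\ge\xi$.

Pinsker's inequality gives $\hat K_{ii}\ge2(\hat\Delta_i-\varepsilon)^2\ge\hat\Delta_i^2/2$.

Satisfying each row with its diagonal entry shows that $\hat V\le2JkL(T)/\xi$ at all updates up to $T$. Also $\|\hat n/\hat V\|_1\le1/\xi$. Hence $\|u(T)\|_1\le2JkL(T)/\xi^2$.

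While row $i$ is being covered, $\|v\|_1$ grows at rate at most $2r_i/\xi$. Meanwhile $v_i$ grows at rate at least $\eta_0r_i$, where $\eta_0=1/(B(2+\log B))$. This can happen only while $v_i\le L(T)/\hat K_{ii}\le2L(T)/\xi^2$. So the covering step terminates, and summing over rows gives $\|v(T)\|_1\le4JL(T)/(\eta_0\xi^3)$.

The claim follows because $\xi^{-3}$ is integrable. ∎

### C.2 A concentration lemma

The next lemma is a qualitative form of an estimate of Honda and Takemura (2015). The discretization in its proof follows Cappé et al. (2013).

**Lemma 16.** *For $m<\mu_j$, the following variable is integrable:*
$$W_j(m)=1+\sum_{n\ge1}n\,e^{n\mathcal K(\hat\nu_j^n,m)}\,\mathbf 1\{\hat\mu_j^n<m\}.$$

*Proof.* Let $X_1,X_2,\dots$ be the rewards of $j$, and put $Z_l=(1-X_l)/(1-m)$. These variables are nonnegative and bounded, with mean below $1$. So $\mathbb EZ_l^p\le1$ for some $p>1$. By convexity, $\mathbb E(1-\lambda+\lambda Z_l)^p\le1$ for all $\lambda\in[0,1]$.

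The point $\lambda'=\lceil n\lambda\rceil/(n+1)$ satisfies $\lambda'\ge\frac n{n+1}\lambda$ and $1-\lambda'\ge\frac n{n+1}(1-\lambda)$. By (3),
$$e^{n\mathcal K(\hat\nu_j^n,m)}\le e\max_{\lambda'}\prod_{l\le n}(1-\lambda'+\lambda'Z_l),$$
where the maximum is over $n+1$ grid points. The $p$-th moment of the left side is thus at most $e^p(n+1)$.

Since $\mathbb P(\hat\mu_j^n<m)\le e^{-2n(\mu_j-m)^2}$, Hölder's inequality shows that the series of expectations converges. ∎

### C.3 Upper bounds on the numbers of pulls

Let $Q_i(T)$ count the index pulls of $i$. We show that they only make up for the information that planned pulls have failed to supply. Case 1 below is the IMED argument, in the product form used by Saber et al.

**Lemma 17.** *For $i=(a,b)\in\mathcal S$ and $\delta\in(0,1)$, there is an integrable variable $W_\delta$ such that, for all $T$,*
$$Q_i(T)\le W_\delta+\frac1{K_{ii}}\max_{t\le T}\Big(\frac{\ell_b(t)}{1-\delta}-(KP(t))_i\Big)_+.$$

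*Proof.* By Lemma 9, choose $\epsilon\in(0,\Delta_i/2)$ such that
$$\mathcal K(F,\mu_b^\star-\epsilon-\omega_{b,b'})\ge(1-\delta)K_{ij}$$
for every $j=(a,b')$ and every $F$ within distance $\epsilon$ of $\nu_j$. Let $n_j$ be the last $n$ for which $\hat\nu_j^n$ is farther than $\epsilon$ from $\nu_j$, or $0$ if there is none. It is integrable by the Dvoretzky–Kiefer–Wolfowitz inequality.

Consider an index pull of $i$ in round $t+1$. By rule 1, every arm has already been pulled for user $b$.

*Case 1: $\hat\mu_b^\star(t)<\mu_b^\star-\epsilon$.* Fix an arm $a^\star$ that is optimal for $b$. Then $\hat\mu_{a^\star,b}<\mu_{a^\star,b}-\epsilon$. By the graph structure, $\hat\mu_b^\star-\omega_{b,b'}\le\mu_{a^\star,b'}-\epsilon$ for all $b'$. From $\log N_i(t)\le I_{a,b}(t)\le I_{a^\star,b}(t)$ we obtain
$$N_i(t)\le\prod_{b'}W_{(a^\star,b')}(\mu_{a^\star,b'}-\epsilon).$$
This product bounds the number of pulls in Case 1. Its factors are independent and integrable, so it is integrable.

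*Case 2: $\hat\mu_i(t)=\hat\mu_b^\star(t)\ge\mu_b^\star-\epsilon$.* Then $\hat\mu_i(t)>\mu_i+\epsilon$. There are at most $\sum_n\mathbf 1\{\hat\mu_i^n>\mu_i+\epsilon\}$ such pulls, and this sum is integrable.

*Case 3: $\hat\mu_b^\star(t)\ge\mu_b^\star-\epsilon$ and $\hat\mu_i(t)<\hat\mu_b^\star(t)$.* An empirically best arm has index at most $\ell_b(t)$. Therefore
$$(1-\delta)\sum_jK_{ij}(N_j(t)-n_j)\le I_{a,b}(t)\le\ell_b(t).$$
Since $N_j\ge P_j+Q_j$, this gives
$$K_{ii}Q_i(t)\le\frac{\ell_b(t)}{1-\delta}-(KP(t))_i+\sum_jK_{ij}n_j.$$

Apply this to the last pull in Case 3 up to round $T$, if there is one. Then add $1$ and the counts of Cases 1 and 2. ∎

A couple $(a,b)$ has at most $1+\log(1+\ell_b(T))$ forced pulls and at most $x_{a,b}(T)+1$ planned pulls. With Lemmas 15 and 17, this gives
$$\mathbb E\sup_{T\ge1}N_i(T)/L(T)<\infty\qquad\text{for all }i\in\mathcal S.\tag{5}$$
In particular $R(\nu,T)=O(\log T)$, which is the first claim of Theorem 7.

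## Appendix D. IMED-OC: Proofs of Theorems 7 and 8 (main results)

Assume one of the hypotheses (i)–(iii) of Theorem 7. Until expectations are taken in Section D.3, all statements hold almost surely, and the $O$ and $o$ terms may depend on the sample path.

### D.1 The estimated program converges

By Lemma 10(a), every user arrives infinitely often. If some $N_{a,b}$ stayed bounded, all late visits of $b$ would be forced pulls. This contradicts the bound on their number. So $N_{\min}\to\infty$.

Once $N_{\min}\ge\tau$, every empirical mean is accurate within $\varepsilon/4$. Hence $\hat{\mathcal S}=\mathcal S$ eventually, and $K_{ij}=0$ then implies $\hat K_{ij}=0$. The remaining entries converge by Lemma 9 and the Glivenko–Cantelli theorem.

Thus, for each $\delta>0$, there is a time $t_0$ after which $\hat d=d$ and, entrywise on $\mathcal S$,
$$\frac K{1+\delta}\le\hat K\le(1+\delta)K,\qquad\frac\Delta{1+\delta}\le\hat\Delta\le(1+\delta)\Delta.\tag{6}$$
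In particular, $\hat V=(1+o(1))C(y(t))$ at update times.

Let $t^-$ be the last update time up to $t$. Then $N_b(t)\le2N_b(t^-)$ for all $b$. So $\ell_b$ and $L$ increase by at most $\log2$ between $t^-$ and $t$. Each update ends with $\hat K(u+v)\ge\ell$, so (6) gives
$$Kx(t)\ge s\,\ell(t)-o(\log t).\tag{7}$$

### D.2 Cost of the quotas

**Lemma 18 (Smoothing).** *If $\kappa(\mathbf b)\le k$, then $\gamma(t)$ converges.*

*Proof.* Suppose that $\liminf\gamma_b<p<q<\limsup\gamma_b$. Infinitely often, $\gamma_b$ strictly increases to a value above $q$. At those times $\gamma_b=\beta_b$, so $\overline\beta_b\ge q$.

Infinitely often, it also strictly decreases to a value below $p$. At those times $\gamma_b=k\beta_b$, so $k\underline\beta_b\le p$. Together these contradict $\overline\beta_b\le k\underline\beta_b$. ∎

Thus $\gamma$ varies slowly in case (ii). It also does in case (i), where $\gamma=\beta$.

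**Lemma 19 (Tracking).** *We have $\Delta\cdot u(T)\le kC(\ell(T))+o(\log T)$. If $\gamma$ varies slowly, then also $Ku(T)\ge y(T)-o(\log T)$.*

*Proof.* By (6), each direction $\hat n/\hat V$ used after $t_0$ has true cost at most $1+\delta$. So $\Delta\cdot u(T)\le(1+\delta)\bar V(T)+O(1)$. Since $y(t)\le k\ell(T)$ for $t\le T$, we have $\bar V(T)\le kC(\ell(T))+o(\log T)$. This proves the first claim.

As $\gamma$ is bounded, it suffices to prove the second claim along subsequences on which $\gamma(T)$ has a limit $\gamma^\infty$. Put $c=C(\gamma^\infty)$. If $c=0$, then $\gamma_b^\infty=0$ for every $(a,b)\in\mathcal S$, and there is nothing to prove.

Let $c>0$. Slow variation gives, uniformly in $t\le T$,
$$y(t)=\gamma^\infty L(t)+o(\log T),\qquad\text{and hence}\qquad\bar V(t)=cL(t)+o(\log T).$$
Fix $\zeta\in(0,1)$, and consider the updates $t\le T$ with $L(t)>\zeta L(T)$. Uniformly over them,
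$$K\hat n/\hat V\ge(1-o(1))\,y(t)/\hat V=\gamma^\infty/c-o(1).$$
Their increments of $\bar V$ sum to $(1-\zeta)cL(T)+o(\log T)$. Therefore $Ku(T)\ge(1-\zeta)\gamma^\infty L(T)-o(\log T)$. Let $\zeta\to0$. ∎

This proof only averages feasible directions, so the solutions $\hat n$ need not be unique or convergent.

**Lemma 20 (Covering).** *Let $\delta$ and $t_0$ be as in (6). Suppose that $z\in\mathbb R_+^{\mathcal S}$ satisfies $(\hat Kz)_i\ge r_i$ for every row at every update in $(t_0,T]$. Then*
$$\Delta\cdot(v(T)-v(t_0))\le(1+\delta)^2\rho(d)\,\Delta\cdot z.$$

*Proof.* Consider the potential
$$\Psi=\sum_{j:z_j>0}\Delta_jz_j\log\big(\eta+\min\{v_j/z_j,M\}\big).$$
Its total increase is at most $(\Delta\cdot z)\log(1+M/\eta)=(\Delta\cdot z)\log(1+dM^2)$.

Suppose that row $i$ is being covered, so that $(\hat Kv)_i<r_i$. Then $\Delta\cdot v$ grows at rate at most $(1+\delta)(1+1/M)r_i$.

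Call $j$ *light* if $v_j<Mz_j$. The other columns contribute at most $(\hat Kv)_i/M\le r_i/M$ to $(\hat Kz)_i$. So the light columns contribute at least $(1-1/M)r_i$.

A light column with $\hat K_{ij}>0$ increases $\Psi$ at rate
$$\frac{\Delta_j}{\hat\Delta_j}\cdot\frac{v_j\,(\hat K_{ij}z_j)+\eta z_j\,r_i}{v_j+\eta z_j}\ \ge\ \frac{\min\{\hat K_{ij}z_j,\ r_i\}}{1+\delta}.$$
Summing over light columns, $\Psi$ grows at rate at least $(1-1/M)r_i/(1+\delta)$. Comparing the two rates proves the lemma. ∎

In cases (i) and (ii), Lemma 19, (6) and $y\ge\ell$ show that all residuals $r_i$ up to time $T$ are $o(\log T)$. Apply Lemma 20 with $z$ equal to an $o(\log T)$ multiple of a solution for $C(\mathbf 1)$. This gives $\Delta\cdot v(T)=o(\log T)$.

In case (iii), take $z$ equal to $1+\delta$ times a solution for $C(\ell(T))$. Since $\delta$ is arbitrary, $\Delta\cdot v(T)\le\rho(d)C(\ell(T))+o(\log T)$.

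Adding the cost of $u$, we obtain in all three cases
$$\Delta\cdot x(T)\le\Gamma\,C(\ell(T))+o(\log T).\tag{8}$$

### D.3 The quotas are met in time

By Lemma 15, there is a finite $G$, depending on the sample path, such that fewer than $GL(T)$ of the first $T$ rounds are forced or planned, for every $T\ge1$. Put $t=t_G(T)$.

If $t>0$, every user has an index pull in $(t,T]$. At that moment all its current quotas are met. Quotas are nondecreasing, so $P(T)\ge x(t)$. This also holds if $t=0$.

If $\sigma(\mathbf b)\le s$, then (7) and the definition of burstiness give
$$KP(T)\ge s\,\ell(t)-o(\log T)\ge\ell(T)-o(\log T).$$

Otherwise we are in case (ii) with $\kappa(\mathbf b)\le s$, and $\gamma$ has a limit $\gamma^\infty$. Lemmas 19 and 10(b) give
$$KP(T)\ge s\gamma^\infty L(t)-o(\log T)\ge\gamma^\infty L(T)-o(\log T)\ge\ell(T)-o(\log T).$$

In both situations, Lemma 17 applied along a sequence $\delta\to0$ shows that $Q_i(T)=o(\log T)$ for all $i\in\mathcal S$. There are $O(\log\log T)$ forced pulls, and $P(T)\le x(T)+\mathbf 1$. By (8),
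$$\frac1{L(T)}\Big(\sum_{i\in\mathcal S}\Delta_iN_i(T)-\Gamma\,C(\ell(T))\Big)_+\longrightarrow0\quad\text{almost surely}.$$
Dominated convergence, justified by (5), yields (2). The last assertion of Theorem 7 follows from case (i), Lemma 10(c), and the homogeneity and continuity of $C$. ∎

### D.4 Proof of Theorem 8

If $\kappa<\infty$, Theorem 7(ii) with $(k,s)=(\kappa,\min\{\kappa,\sigma\})$ gives
$$\Pi_B(\kappa,\sigma)\le\min\{\kappa^2,\kappa\sigma\}.$$
If $\sigma<\infty$, Theorem 7(iii) with $(k,s)=(1,\sigma)$ gives
$$\Pi_B(\kappa,\sigma)\le\sigma\big(1+\max_{d\le B}\rho(d)\big)=(1+o(1))\,\sigma\log B.$$
Proposition 5 supplies the matching lower bounds, including $\Pi_B(\kappa,\sigma)\ge\kappa^2$ when $\sigma\ge\kappa^2$ and $B\ge3$. ∎
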